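\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\crit}{\operatorname{crit}}
\newcommand{\Sp}{\operatorname{Sp}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the Spurious Critical Points\\ That No DC Decomposition Removes}
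\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Difference-of-Convex Algorithm (DCA) computes DC critical points, a notion that depends on the decomposition of the objective. We call a critical point spurious if it is not Clarke stationary, and we ask which sets of spurious points can survive every change of decomposition, in particular when the objective is differentiable. We first prove that every DC function on $\R^n$ has a decomposition whose spurious set contains no wall, that is, no open piece of a DC hypersurface. In fact, a Baire-generic decomposition has this property. We then prove that nothing more can be guaranteed. Any compact wall-free set of spurious points of any decomposition becomes critical for all decompositions after a perturbation of the objective that vanishes to first order on the set and is arbitrarily small in $C^{1,\alpha}$, $\alpha<1$. Thus a differentiable objective can have unavoidable spurious points on most of a sphere in the sense of measure, but never on a spherical cap. We also obtain a twice differentiable Polyak--{\L}ojasiewicz function on which, for every decomposition, DCA with a standard subgradient rule stops at a nonstationary point from an open set of initial points.
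\end{abstract}

\noindent\textbf{MSC2020 subject classifications.} 90C26, 26B25, 49J52, 65K05.

\tableofcontents

\section{Introduction}\label{sec:intro}

Let $n\ge2$, and consider the standard Difference-of-Convex (DC) program
\begin{equation*}\label{prob:P}
\min\{f(x):=g(x)-h(x):x\in\R^n\},\tag{P}
\end{equation*}
where $g,h:\R^n\to\R$ are convex. We call $f$ a \emph{DC function} and $(g,h)$ a \emph{decomposition} of $f$. The basic method for \eqref{prob:P} is DCA (Algorithm~\ref{alg:DCA}); see \cite{PL97,LP18}.

\begin{algorithm}
\caption{DCA for problem \eqref{prob:P}}\label{alg:DCA}
\begin{algorithmic}[1]
\Require $x^0\in\R^n$
\For{$k=0,1,\ldots$}
\State Select $y^k\in\partial h(x^k)$.
\State Find $x^{k+1}\in\argmin\{g(x)-\ip{y^k}{x}:x\in\R^n\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

If $g$ or $h$ is strongly convex, the cluster points of a bounded DCA sequence lie in the set of \emph{DC critical points}
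\[
\crit(g,h):=\{x:\partial g(x)\cap\partial h(x)\ne\emptyset\}.
\]
We call $x$ \emph{stationary} if $0\in\partial^Cf(x)$, where $\partial^C$ is the Clarke subdifferential. For $f\in C^1$ this means $\nabla f(x)=0$. Stationary points are critical for every decomposition. We call the other critical points \emph{spurious} and denote their set by $\Sp(g,h)$. The set of \emph{unavoidable} spurious points is
\[
U(f):=\bigcap\{\Sp(g,h):(g,h)\text{ is a decomposition of }f\}.
\]

The usual response to the weakness of DC criticality is to change the algorithm. Enlarged active sets, perturbed linearizations and random exploration steps all lead to directional stationarity; see \cite{PRA17} and, more recently, \cite{FY26,GH26,LHP26,Niu26}. Less is known about what can be gained by changing the decomposition. The theory of minimal pairs \cite{PU02} reduces the pair $(\partial g(x),\partial h(x))$ at one point, but the reduced pair need not come from a decomposition of $f$. Tian and So \cite{TS25} characterize the equality $\partial^Cf=\partial g-\partial h$ for a given piecewise affine decomposition.

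The closest earlier results come from real analysis. Kopeck\'a and Mal\'y \cite{KM90} constructed a DC function on $\R^2$ that is strictly differentiable at $0$ but is not a difference of two convex functions differentiable at $0$. Pavlica \cite{Pav05} gave such an example of class $C^1$. These statements concern one point and assert that a kink is present. To keep a nonstationary point critical, one needs a lower bound on the kink, in the direction of the gradient, that is uniform over all decompositions.

\paragraph*{Motivations}
Niu \cite[\S3.3.2]{Niu22} exhibits a spurious critical point of a linear objective on a half-line and removes it by passing to a better decomposition. The same cure works for every DC function on $\R$, and for every objective with locally Lipschitz gradient (see \S\ref{sec:prelim}). This suggests that spurious points of a differentiable objective are always the result of poor modeling. We therefore ask:
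\begin{quote}
\emph{Can a good decomposition always remove the spurious points of a differentiable objective? If not, exactly which sets can survive, and can they attract DCA?}
\end{quote}

\paragraph*{Contributions}
A \emph{wall} is a nonempty relatively open piece of the graph of a DC function of $n-1$ variables (Definition~\ref{def:wall}).
\begin{itemize}
\item In \S\ref{sec:good}, we show that every DC function has a decomposition whose spurious set contains no wall, and that such decompositions are generic (Theorem~\ref{thm:generic}).

\item In \S\ref{sec:bad}, we prove the converse. On a compact wall-free set of spurious points, the subdifferentials of an arbitrary decomposition can be forced into all decompositions, as Minkowski summands, by a small differentiable perturbation (Theorem~\ref{thm:freeze}). This extends the examples of \cite{KM90,Pav05} to kinks of prescribed shape and size on sets that may have positive $(n-1)$-dimensional measure. It gives an exact description of the compact sets that can be made unavoidable (Theorem~\ref{thm:char}).

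\item In \S\ref{sec:dca}, we construct a Polyak--{\L}ojasiewicz (PL) function with a unique stationary point on which DCA is trapped under every decomposition (Theorem~\ref{thm:trap}). Its gradient can have any prescribed modulus of continuity weaker than Lipschitz, which is sharp.
\end{itemize}

\section{Spurious Points and Walls}\label{sec:prelim}

We write $\B$ for the closed unit ball and $B(p,r)$ for an open ball. We use the sum and chain rules for $\partial^C$ \cite{Cla83} and the following facts about a convex function $\phi:\R^n\to\R$ \cite[\S\S23--25]{Roc70}. The map $\partial\phi$ is locally bounded and upper semicontinuous. The directional derivative $\phi'(p;\cdot)$ is the support function of $\partial\phi(p)$. The points of differentiability form a $G_\delta$ set of full measure, and $\phi$ is strictly differentiable at each of them. Finally, by \cite[Theorem 24.6]{Roc70}, for every $w\neq0$ and $\eta>0$,
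\begin{equation}\label{eq:face}
\partial\phi(p+tw)\subset\{y\in\partial\phi(p):\ip{y}{w}=\phi'(p;w)\}+\eta\B
\quad\text{for all small }t>0.
\end{equation}

\begin{lemma}\label{lem:diam}
Let $f=g-h$ with $g,h$ convex near $x$. If $\partial g(x)\cap\partial h(x)\ne\emptyset$, then
\[
\dist(0,\partial^Cf(x))\le\min\{\diam\partial g(x),\diam\partial h(x)\}.
\]
In particular, neither component is differentiable at a spurious point.
\end{lemma}
\begin{proof}
Let $y$ be a common subgradient. Since $\partial g(x)\subset\partial^Cf(x)+\partial h(x)$, there is $y'\in\partial h(x)$ with $y-y'\in\partial^Cf(x)$. This gives the bound by $\diam\partial h(x)$. The other bound follows in the same way from $\partial h(x)\subset\partial g(x)-\partial^Cf(x)$.
\end{proof}

\begin{definition}[DC Hypersurface and Wall]\label{def:wall}
A \emph{DC hypersurface} is a set $S=\gamma(e^\perp)$, where $e$ is a unit vector,
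\[
\gamma(z)=z+(\tau_1(z)-\tau_2(z))e,
\]
and $\tau_1,\tau_2:e^\perp\to\R$ are convex. A \emph{wall} is a nonempty relatively open subset of a DC hypersurface.
\end{definition}

With $S$ we associate the convex functions $A(z+te):=t+\tau_2(z)$ and $B(z+te):=\tau_1(z)$, so that $S=\{A=B\}$. A point $p\in S$ is \emph{smooth} if $A$ and $B$ are differentiable at $p$. We then put $\nu(p):=\nabla A(p)-\nabla B(p)$, which satisfies $\ip{\nu(p)}{e}=1$. A line or segment with direction $w$ is \emph{transversal} to $S$ if every common point $p$ is smooth and $\ip{\nu(p)}{w}\ne0$. In that case the common points are isolated, since $A-B$ has nonzero derivative along $w$ at each of them.

\begin{theorem}[Zaj\'i\v{c}ek \cite{Zaj79}]\label{thm:zaj}
The points at which a convex function $\R^n\to\R$ is not differentiable can be covered by countably many DC hypersurfaces.
\end{theorem}

We topologize the set of segments by identifying $[a,b]$ with $(a,b)\in\R^{2n}$. The segments that miss a given compact set form an open set.

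\begin{lemma}\label{lem:wall}
A set that is missed by a dense set of segments contains no wall. Conversely, a compact set $K\subset\Sp(g,h)$ that contains no wall is missed by a dense set of segments.
\end{lemma}
\begin{proof}
Let $p$ belong to a wall in $S$, and let $t>0$ be small. The function $A-B$ has opposite signs at $p\pm te$. Hence every segment close to $[p-te,p+te]$ meets $S$ near $p$, and so meets the wall.

For the converse, Lemma~\ref{lem:diam} and Theorem~\ref{thm:zaj} cover $K$ by countably many DC hypersurfaces $S_i$. Each $K\cap S_i$ is compact and nowhere dense in $S_i$. The conclusion follows from Lemma~\ref{lem:lines}(ii) and the Baire theorem.
\end{proof}

\begin{example}\label{eg:sphere}
Let $F(x)=\frac12\|x\|^2$, $H(x)=\frac12\max\{\|x\|^2-1,0\}$ and $G=F+H$. If $\|x\|=1$, then $\partial H(x)=[0,x]$ and $\partial G(x)=[x,2x]$. Hence $\Sp(G,H)$ is the whole unit sphere. The decomposition $(F,0)$ has no spurious point.
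\end{example}

\paragraph*{Discussion}
\begin{itemize}
\item If $\nabla f$ is locally Lipschitz, then $f+h$ is convex for a smooth radial convex function $h$ of sufficiently fast growth. By Lemma~\ref{lem:diam}, this decomposition has no spurious point.
\item On the real line, the Jordan decomposition of the measure $f''$ gives components with no common kink, so again there is no spurious point. This is why we assume $n\ge2$.
\end{itemize}

\section{What a Good Decomposition Can Achieve}\label{sec:good}

We identify the decompositions of $f$ with the elements of
\[
\mathcal A(f):=\{h:\R^n\to\R:\ h\text{ and }f+h\text{ are convex}\}.
\]
This set is completely metrizable for the topology of locally uniform convergence.

\begin{theorem}[Generic Decompositions Have No Spurious Wall]\label{thm:generic}
Let $f$ be any DC function on $\R^n$. For all $h$ in a dense $G_\delta$ subset of $\mathcal A(f)$, the set $\Sp(f+h,h)$ is missed by a dense set of segments, and hence contains no wall.
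\end{theorem}

\begin{proof}
Let $Q_j$ be the compact set of points of $j\B$ at distance at least $1/j$ from every stationary point. The stationary points form a closed set, so $\bigcup_jQ_j$ is its complement. For a nonempty open set $O$ of segments, put
\[
\mathcal G(j,O):=\{h\in\mathcal A(f):\text{some }\sigma\in O\text{ misses }\crit(f+h,h)\cap Q_j\}.
\]
This set is open. Indeed, suppose that $h_i\to h$ and that $x_i\in\sigma\cap Q_j$ is critical for $(f+h_i,h_i)$, with common subgradient $y_i$. Then $\{(x_i,y_i)\}$ is bounded. Passing to the limit in the subgradient inequalities gives a point of $\sigma\cap Q_j$ that is critical for $(f+h,h)$.

By Lemma~\ref{lem:pinhole} below, $\mathcal G(j,O)$ is also dense. Intersect these sets over all $j$ and all $O$ in a countable base. For $h$ in the resulting dense $G_\delta$ set, the segments missing $\crit(f+h,h)\cap Q_j$ form an open dense set for each $j$. We conclude by the Baire theorem and Lemma~\ref{lem:wall}.
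\end{proof}

It remains to prove density. The idea is to cancel the common kink of $g$ and $h$ in small holes around a well-chosen segment. For a convex function $\phi$ and a DC hypersurface $S$, define
\[
W_\phi(p,d):=\phi'(p;d)+\phi'(p;-d),\qquad J_\phi(p):=W_\phi(p,e).
\]
Thus $W_\phi(p,d)$ is the width of $\partial\phi(p)$ in the direction $d$, and also the jump at $t=0$ of the slope of $t\mapsto\phi(p+td)$. We call $p\in S$ \emph{regular} for $\phi$ if it is smooth and
\begin{equation}\label{eq:regular}
W_\phi(p,d)=J_\phi(p)\,|\ip{\nu(p)}{d}|\qquad\forall d\in\R^n.
\end{equation}
This means that $\partial\phi(p)$ is a segment parallel to $\nu(p)$, of length $J_\phi(p)\|\nu(p)\|$. We call $p$ \emph{stable} for $\phi$ if, in addition, $J_\phi|_S$ is continuous at $p$. By Lemma~\ref{lem:stable}, almost every point of $S$ is regular, and the stable points are residual in $S$.

\begin{lemma}[Local Cancellation]\label{lem:cancel}
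Let $p\in S$ be stable for $g$ and for $h$, and not stationary for $f=g-h$. Then there is a function $m=c(\min\{A,B\}-\ell)$, with $c\ge0$ and $\ell$ affine, such that:
\begin{enumerate}
\item[(i)] $m(p)=0$ and $m(x)\le o(\|x-p\|)$ as $x\to p$;
\item[(ii)] $g+m$ and $h+m$ are convex on a ball around $p$;
\item[(iii)] $\partial(g+m)(p)\cap\partial(h+m)(p)=\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\eta>0$ with $\eta\|\nu(p)\|<\dist(0,\partial^Cf(p))$, and set
\[
c:=\max\bigl\{0,\ \min\{J_g(p),J_h(p)\}-\eta\bigr\}.
\]
Let $\ell$ be the first-order Taylor polynomial of $(A+B)/2$ at $p$. Then (i) follows from $A(p)=B(p)$ and $\min\{A,B\}\le(A+B)/2$.

By stability, there is an open ball $V$ around $p$ such that $J_g,J_h\ge c$ on $S\cap V$. Consider a line with direction $w$ that is transversal to $S$ and meets it only at points regular for both $g$ and $h$. It meets $S\cap V$ in finitely many points. Between them, $\min\{A,B\}$ coincides with one of the convex functions $A$ and $B$, so $g+m$ is convex there. At a crossing point $q$, the slope of $g+m$ jumps by
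\[
(J_g(q)-c)\,|\ip{\nu(q)}{w}|\ge0.
\]
Hence $g+m$ is convex on the intersection of this line with $V$. Such lines are dense by Lemmas~\ref{lem:lines}(i) and~\ref{lem:stable}, so $g+m$ is convex on $V$ by continuity. The same argument applies to $h+m$, which proves (ii).

The sets $\partial(g+m)(p)$ and $\partial(h+m)(p)$ have diameters $(J_g(p)-c)\|\nu(p)\|$ and $(J_h(p)-c)\|\nu(p)\|$. The smaller one is at most $\eta\|\nu(p)\|$, so (iii) follows from Lemma~\ref{lem:diam}.
\end{proof}

The next lemma makes the cancellation global by gluing with a regularized maximum, a device that goes back to Richberg \cite{Ric68}.

\begin{lemma}[Clearing a Segment]\label{lem:pinhole}
Let $(g,h)$ be a decomposition of $f$, let $Q$ be a compact set without stationary points, and let $O$ be a nonempty open set of segments. Then there are a segment $\sigma\in O$ and functions $\theta$, arbitrarily close to $0$ in the locally uniform topology, such that $(g+\theta,h+\theta)$ is a decomposition with no critical point in $\sigma\cap Q$.
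\end{lemma}
\begin{proof}
We may assume $Q\ne\emptyset$. By lower semicontinuity, $\mu:=\min_{x\in Q}\dist(0,\partial^Cf(x))$ is positive.

\medskip\noindent\textbf{(Choice of the segment.)}
Cover the nondifferentiability points of $h$ by countably many DC hypersurfaces $S_i$. By Lemmas~\ref{lem:lines}(iii) and~\ref{lem:stable}, some nondegenerate $\sigma\in O$ is transversal to every $S_i$ and meets it only at points stable for $g$ and $h$. Let $w$ be its direction, and consider the compact set
\[
P:=\{x\in\sigma\cap Q:\diam\partial h(x)\ge\mu/2\}.
\]
Each $p\in P$ lies on some $S_i$, so $\partial h(p)$ is a segment that is not orthogonal to $w$. By \eqref{eq:face}, $\diam\partial h(p\pm tw)\to0$ as $t\downarrow0$. Thus the points of $P$ are isolated, and $P$ is finite.

For $p\in P$, let $m_p$ be given by Lemma~\ref{lem:cancel} for such an $S_i$. Near $p$, the set $\sigma\setminus\{p\}$ misses $S_i$, and the functions $A$ and $B$ are differentiable at $p$. Therefore $\diam\partial^Cm_p(x)\to0$ as $x\to p$ in $\sigma\setminus\{p\}$.

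\medskip\noindent\textbf{(Gluing.)}
Fix $\kappa\in(0,\mu/2)$. Choose $r\in(0,1]$ so small that the balls $B(p,r)$, $p\in P$, are disjoint, that $g+m_p$ and $h+m_p$ are convex on $B(p,r)$, and that
\[
m_p(x)\le\tfrac\kappa2\|x-p\|\ \text{ on }B(p,r),\qquad
\diam\partial^Cm_p(x)\le\kappa\ \text{ on }(\sigma\cap B(p,r))\setminus\{p\}.
\]
Put $\delta:=\kappa r/8$. Take a smooth convex function $s$ with $s(t)=|t|$ for $|t|\ge\delta/4$, and let
\[
M(a,b):=\frac{a+b}2+s\Bigl(\frac{a-b}2\Bigr).
\]
The function $M$ is smooth, convex and nondecreasing in each variable. It satisfies $M(a+t,b+t)=M(a,b)+t$, and it equals $\max\{a,b\}$ when $|a-b|\ge\delta/2$. Define
\[
\theta_p(x):=\begin{cases}M\bigl(\kappa\|x-p\|,\ m_p(x)+\delta\bigr),&x\in B(p,r),\\ \kappa\|x-p\|,&\text{otherwise},\end{cases}
\qquad\theta:=\sum_{p\in P}\theta_p .
\]
If $r/2\le\|x-p\|<r$, then $\kappa\|x-p\|-m_p(x)-\delta\ge\delta$. Hence $\theta_p=\kappa\|\cdot-p\|$ outside $B(p,r/2)$. Near $p$ we have $\theta_p=m_p+\delta$. On $B(p,r)$, the function
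\[
h+\theta_p=M\bigl(h+\kappa\|\cdot-p\|,\ h+m_p+\delta\bigr)
\]
is convex, and so is $g+\theta_p$. Near any given point, at most one $\theta_p$ differs from the convex function $\kappa\|\cdot-p\|$. Thus $g+\theta$ and $h+\theta$ are locally convex, and hence convex. Moreover, $0\le\theta_p\le\kappa(\|\cdot-p\|+1)$, so $\theta\to0$ locally uniformly as $\kappa\to0$.

\medskip\noindent\textbf{(Absence of critical points.)}
Near $p\in P$, the function $\theta-m_p$ is smooth, so $p$ is not critical by Lemma~\ref{lem:cancel}(iii). Now let $x\in(\sigma\cap Q)\setminus P$. The partial derivatives of $M$ lie in $[0,1]$, so the chain rule gives $\diam\partial^C\theta(x)\le\kappa$. Consequently,
\[
\diam\partial(h+\theta)(x)<\mu/2+\kappa<\mu,
\]
and $x$ is not critical by Lemma~\ref{lem:diam}.
\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item Adding $\|x\|^2$ to both components does not change the critical set. Hence every DC function has a strongly convex decomposition with no spurious wall.
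\item Theorem~\ref{thm:generic} is in the spirit of Klee's theorem that a generic convex body is smooth \cite{Kle59}. Here the requirement that $f+h$ be convex can rule out smoothness, as the next section shows. The theorem is an existence result and does not provide a method for computing the decomposition.
\end{itemize}

\section{What No Decomposition Can Achieve}\label{sec:bad}

By a \emph{non-Lipschitz modulus} we mean a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ with $\omega(t)/t\to\infty$ as $t\downarrow0$. We put
\[
\|u\|_{1,\omega}:=\sup|u|+\sup\|\nabla u\|+\sup_{x\ne x'}\frac{\|\nabla u(x)-\nabla u(x')\|}{\omega(\|x-x'\|)}.
\]
If $\omega(t)=t\log(e/t)$ for $t\le1$, then a finite norm implies $u\in C^{1,\alpha}$ for every $\alpha<1$.

\subsection{Forcing the Kinks of a Given Decomposition}

\begin{theorem}[Forcing Theorem]\label{thm:freeze}
Let $(G,H)$ be a decomposition of a DC function $F$, and let $K\ne\emptyset$ be a compact set that is missed by a dense set of segments. Let $\omega$ be a non-Lipschitz modulus and $\varepsilon>0$. Then there is $u\in C^1(\R^n)\cap C^\infty(\R^n\setminus K)$ such that:
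\begin{enumerate}
\item[(i)] $\|u\|_{1,\omega}\le\varepsilon$, the support of $u$ lies in $K+\varepsilon\B$, and $|u|+\|\nabla u\|\le\dist(\cdot,K)^2$;
\item[(ii)] $\Psi+u$ is convex for some convex function $\Psi:\R^n\to\R$ that is $C^\infty$ off $K$, so $u$ is DC;
\item[(iii)] for every decomposition $(g,h)$ of $F+u$ and every $p\in K$, there is a nonempty compact convex set $Z$ with
\[
\boxed{\partial g(p)=\partial G(p)+Z,\qquad\partial h(p)=\partial H(p)+Z.}
\]
\end{enumerate}
\end{theorem}

The perturbation consists of small, fast ripples placed on segments that accumulate at $K$. Any decomposition must compensate for the concave part of each ripple, and the curvature spent in doing so concentrates into kinks on $K$. For $\sigma=[a,b]$, write
\[
\Delta_\sigma\phi:=\phi(a)+\phi(b)-2\phi\bigl(\tfrac{a+b}2\bigr).
\]

\begin{proof}
\textbf{(A smooth model of the kinks.)}
Let $\Phi_0$ be an $L$-Lipschitz convex function, $L>0$, that equals $G+H$ near $K$. For instance, take the supremum of the affine functions supporting $G+H$ at points of $K+\B$. Let $\varrho\ge0$ be a $C^\infty$ function with zero set exactly $K$ and $\|\nabla^2\varrho\|\le1/L$. A sum of bump functions with rapidly decreasing coefficients has these properties. With a smooth probability density $\zeta$ supported in $\B$, define
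\[
\Phi(x):=\|x\|^2+\int\Phi_0(x+\varrho(x)w)\,\zeta(w)\,dw .
\]
The function $\Phi_0$ is a supremum of affine functions with slopes of norm at most $L$. Hence $x\mapsto\Phi_0(x+\varrho(x)w)+\frac12\|x\|^2$ is convex for each $w\in\B$, and $\Phi-\frac12\|\cdot\|^2$ is convex. The substitution $x'=x+\varrho(x)w$ shows that $\Phi$ is $C^\infty$ off $K$, where $\nabla^2\Phi\succeq I$. Since $\varrho(x)=O(\|x-p\|^2)$ for $p\in K$, we have
\begin{equation}\label{eq:Phi}
\Phi'(p;\cdot)=G'(p;\cdot)+H'(p;\cdot)+2\ip{p}{\cdot}\qquad\forall p\in K.
\end{equation}

\medskip\noindent\textbf{(Construction of $u$.)}
We choose inductively scales $s_j\downarrow0$, with $3s_1\le\varepsilon$, and open sets $V_j$ whose closures are compact subsets of $\{0<\dist(\cdot,K)<3s_j\}$. At stage $j$, take $s_j$ so small that $K+3s_j\B$ misses the closures of $V_1,\dots,V_{j-1}$. The family
\[
\mathcal S_j:=\{[p+s_ja,\ p+s_jb]:p\in K,\ a,b\in\B\}
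\]
is compact, and the segments missing $K$ form an open dense set. Hence there is a finite family $\mathcal T_j$ of nondegenerate segments in $(K+2s_j\B)\setminus K$ such that each member of $\mathcal S_j$ has its endpoints within $s_j/j$ of those of a member of $\mathcal T_j$. Since $n\ge2$, we can arrange that no two members of $\mathcal T_j$ lie on one line. Let $V_j$ be a small open neighborhood of their union.

Lemma~\ref{lem:ripple} below gives $v_j\in C_c^\infty(V_j)$ such that $42\,\nabla^2\Phi+\nabla^2v_j\succeq0$ on $V_j$,
\[
\|v_j\|_{1,\omega}\le\min\{2^{-j}\varepsilon,\ \dist(V_j,K)^2\},
\]
and \eqref{eq:force} holds with $v=v_j$ for all $\sigma\in\mathcal T_j$. Put $u:=\sum_jv_j$. The series converges in $C^1$, and the sets $V_j$ are disjoint and accumulate only on $K$. This gives (i) and the smoothness of $u$ off $K$.

Let $\Psi:=42\Phi$. Each function $\Psi+v_1+\dots+v_j$ has a positive semidefinite Hessian off $K$ and equals $\Psi$ near $K$, so it is convex. Letting $j\to\infty$ proves (ii).

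\medskip\noindent\textbf{(Blow-up at a point of $K$.)}
Let $(g,h)$ be a decomposition of $F+u$. Both $\phi:=h+G$ and $\phi+u=g+H$ are convex. Since $u=v_j$ on $V_j$, property \eqref{eq:force} gives $\Delta_\sigma(\phi-\Phi)\ge0$ for all $\sigma\in\mathcal T_j$. Let $\Lambda$ be a Lipschitz constant of $\phi-\Phi$ on a ball containing $K+\varepsilon\B$. For $p\in K$ and $a,b\in\B$, we obtain
\[
\Delta_{[p+s_ja,\,p+s_jb]}(\phi-\Phi)\ge-4\Lambda s_j/j .
\]
Divide by $s_j$ and let $j\to\infty$. The directional derivative $D:=(\phi-\Phi)'(p;\cdot)$ satisfies
\[
D(a)+D(b)\ge2D\bigl(\tfrac{a+b}2\bigr)\qquad\forall a,b\in\B.
\]
As $D$ is continuous and positively homogeneous, it is sublinear. By \eqref{eq:Phi}, the function $h'(p;\cdot)-H'(p;\cdot)=D+2\ip{p}{\cdot}$ is therefore the support function of a nonempty compact convex set $Z$. Since $\nabla u(p)=0$, it also equals $g'(p;\cdot)-G'(p;\cdot)$. This proves (iii).
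\end{proof}

The remaining lemma combines two familiar ideas. One is the use of oscillations of high frequency and small amplitude, as in Nash's construction \cite{Nas54}. The other is that, along a line, the second derivative of a convex correction of $v$ dominates the negative part $(v'')^-$; see \cite{Har59} and \cite[Theorem 5.7]{KL22}.

\begin{lemma}[Ripples]\label{lem:ripple}
Let $\Phi$ be $C^2$ on an open set $V$, with $\nabla^2\Phi\succeq I$. Let $\mathcal T$ be a finite family of nondegenerate segments in $V$, no two on one line. Then there are functions $v\in C_c^\infty(V)$, with $\|v\|_{1,\omega}$ arbitrarily small, such that $42\,\nabla^2\Phi+\nabla^2v\succeq0$ on $V$ and, for every $\sigma\in\mathcal T$ and every convex $\phi:\R^n\to\R$,
\begin{equation}\label{eq:force}
\phi+v\text{ is convex on }\sigma\quad\Longrightarrow\quad\Delta_\sigma\phi\ge\Delta_\sigma\Phi .
\end{equation}
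\end{lemma}
\begin{proof}
Parametrize $\sigma$ by arclength $t\in[0,l]$, let primes denote derivatives along $\sigma$, and put $\beta(t):=\min\{t,l-t\}$. Integration by parts gives $\Delta_\sigma\phi=\int_\sigma\beta\phi''$, where $\phi''$ is a measure. If $\phi$ and $\phi+v$ are convex on $\sigma$, then $\phi''\ge(v'')^-\,dt$. So \eqref{eq:force} follows from
\begin{equation}\label{eq:goal}
\int_\sigma\beta\,(v'')^-\,dt\ge\int_\sigma\beta\,\Phi''\,dt .
\end{equation}

The segments have finitely many intersection points. Delete short open intervals around these points, and cut what remains into short pieces. To each piece attach the open ball that has it as a diameter. If the deleted intervals, and then the pieces, are short enough, the following hold:
\begin{itemize}
\item the balls are pairwise disjoint and contained in $V$;
\item on each ball, $\frac12T\preceq\nabla^2\Phi\preceq2T$, where $T$ is the Hessian of $\Phi$ at its center;
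\item for each $\sigma$, the middle halves of its pieces carry at least one third of $\int_\sigma\beta\Phi''\,dt$.
\end{itemize}
The last property holds because $\beta\Phi''$ is continuous, so that the proportion tends to one half.

Consider one ball, and let $d$ be the unit direction of its piece. The vector $\xi:=Td/\ip{Td}{d}^{1/2}$ satisfies $\ip{\xi}{d}^2=\ip{Td}{d}$, and $\xi\xi^\top\preceq T$ by the Cauchy--Schwarz inequality. Let $\chi$ be a smooth cutoff with values in $[0,1]$, compactly supported in the ball and equal to $1$ on the concentric ball of half the radius. On this ball, set
\[
v(x):=20\lambda^{-2}\chi(x)\cos(\lambda\ip{\xi}{x}),
\]
and let $v=0$ outside all the balls. As $\lambda\to\infty$,
\[
\nabla^2v=-20\chi\cos(\lambda\ip{\xi}{x})\,\xi\xi^\top+O(1/\lambda).
\]
Hence $\nabla^2v\succeq-21T\succeq-42\,\nabla^2\Phi$ for large $\lambda$.

On the middle half of the piece, $(v'')^-=20\ip{Td}{d}\max\{\cos(\lambda\ip{\xi}{x}),0\}$ and $\ip{Td}{d}\ge\Phi''/2$. The positive part of the cosine has mean $1/\pi$. Therefore
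\[
\liminf_{\lambda\to\infty}\int_\sigma\beta\,(v'')^-\,dt\ \ge\ \frac{20}{\pi}\cdot\frac12\cdot\frac13\int_\sigma\beta\,\Phi''\,dt .
\]
Since $20>6\pi$ and the last integral is positive, \eqref{eq:goal} holds for large $\lambda$.

Finally, with a constant $C$ independent of $\lambda\ge1$,
\[
|v|+\|\nabla v\|\le C/\lambda,\qquad\|\nabla v(x)-\nabla v(x')\|\le C\min\{1/\lambda,\|x-x'\|\}.
\]
The ratio $\min\{1/\lambda,t\}/\omega(t)$ is at most $t/\omega(t)$ for $t\le t_0$, and at most $1/(\lambda\omega(t_0))$ for $t\ge t_0$. Taking $t_0$ small and then $\lambda$ large shows that $\|v\|_{1,\omega}\to0$.
\end{proof}

\subsection{Characterization of Unavoidable Sets}

\begin{theorem}\label{thm:char}
Let $F$ be a DC function, and let $K\neq\emptyset$ be a compact set that contains no stationary point of $F$. The following are equivalent:
\begin{enumerate}
\item[(a)] $K\subset U(F+u)$ for some DC function $u\in C^1(\R^n)$ with $\nabla u=0$ on $K$;
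\item[(b)] $K$ contains no wall, and $K\subset\crit(G,H)$ for at least one decomposition $(G,H)$ of $F$.
\end{enumerate}
In this case, for any non-Lipschitz modulus $\omega$, one can take $u$ twice differentiable, with $\|u\|_{1,\omega}$ arbitrarily small, and such that $F+u$ and $F$ have the same stationary points. If, moreover, $F$ has a decomposition with a differentiable component, then $U(F+u)=K$ for this choice of $u$.
\end{theorem}
\begin{proof}
(a)$\Rightarrow$(b). By Theorem~\ref{thm:generic}, $U(F+u)$ contains no wall. Take decompositions $(g,h)$ of $F+u$ and $(g_u,h_u)$ of $u$. On $K$ we have $\partial g_u=\nabla u+\partial h_u=\partial h_u$. Hence every point of $K$ is critical for the decomposition $(g+h_u,h+g_u)$ of $F$.

(b)$\Rightarrow$(a). By Lemma~\ref{lem:wall}, Theorem~\ref{thm:freeze} applies. Take $\varepsilon$ so small that $\dist(0,\partial^CF)>\varepsilon$ on $K+\varepsilon\B$. Since $\partial^C(F+u)=\partial^CF+\nabla u$, the stationary points do not change. By Theorem~\ref{thm:freeze}(iii), each $p\in K$ is critical for every decomposition of $F+u$. Thus $K\subset U(F+u)$. The bound $\|\nabla u\|\le\dist(\cdot,K)^2$ shows that $\nabla u$ is differentiable at the points of $K$ as well.

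Finally, let $(G_0,H_0)$ be a decomposition of $F$ with a differentiable component. Then $(G_0+\Psi+u,\ H_0+\Psi)$ is a decomposition of $F+u$ with a component that is differentiable off $K$. By Lemma~\ref{lem:diam}, it has no spurious point outside $K$.
\end{proof}

\begin{corollary}\label{cor:sphere}
A compact subset $K$ of the unit sphere equals $U(f)$ for some DC function $f$ if and only if it is nowhere dense in the sphere. In that case $f$ can be taken twice differentiable, with $0$ as its only stationary point and with $\|f-\frac12\|\cdot\|^2\|_{1,\omega}$ arbitrarily small.
\end{corollary}
\begin{proof}
A small open spherical cap is a wall, so necessity follows from Theorem~\ref{thm:generic}. Conversely, by invariance of domain, a wall contained in the sphere is relatively open in it. A nowhere dense $K$ therefore contains no wall. If $K\neq\emptyset$, apply Theorem~\ref{thm:char} to Example~\ref{eg:sphere}. If $K=\emptyset$, take $f=\frac12\|\cdot\|^2$.
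\end{proof}

\paragraph*{Discussion}
\begin{itemize}
\item Nowhere dense compact subsets of the sphere can have surface measure arbitrarily close to that of the sphere. Thus $U(f)$ can have Hausdorff dimension $n-1$, the largest value allowed by Theorem~\ref{thm:zaj}. In particular, ``a dense set of segments'' cannot be replaced by ``almost every segment'' in Theorem~\ref{thm:generic}.
\item The functions $F$ and $F+u$ have the same values, directional derivatives and Clarke subdifferentials on $K$. Hence no test based on these data at a point can decide, for general DC functions, whether the point is removable.
\end{itemize}

\section{Consequences for DCA}\label{sec:dca}

We now show that unavoidable points can attract DCA. We consider two rules for selecting the subgradient:
\begin{itemize}
\item[\textbf{(R1)}] $y^k$ maximizes $\ip{\cdot}{d}$ over $\partial h(x^k)$, where $d$ is a unit vector fixed in advance;
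\item[\textbf{(R2)}] $y^k$ is the centroid of $\partial h(x^k)$ in its affine hull.
\end{itemize}

\begin{theorem}[A Trap under Every Decomposition]\label{thm:trap}
Let $\omega$ be a non-Lipschitz modulus and $\varepsilon\in(0,\frac14]$. There is a twice differentiable DC function $f$ with $\|f-\frac12\|\cdot\|^2\|_{1,\omega}\le\varepsilon$ and the following properties.
\begin{enumerate}
\item[(i)] The only stationary point of $f$ is its global minimizer $0$. We have $f(0)=0$, and the PL inequality $\frac12\|\nabla f\|^2\ge\frac29f$ holds on $\R^n$.
\item[(ii)] For every decomposition of $f$, DCA is well-defined. For every decomposition, and for rule \textbf{(R1)} with any $d$ or rule \textbf{(R2)}, there are a point $p$ with $\|\nabla f(p)\|=1$ and a nonempty open set of initial points from which $x^k=p$ for all $k\ge1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ consist of the $2n$ signed coordinate unit vectors, and put $R:=n+1$. Since $n\ge2$, a dense set of segments misses $K$. Apply Theorem~\ref{thm:freeze} with
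\[
F=\tfrac12\|\cdot\|^2,\qquad H=R\sum_{p\in K}\|\cdot-p\|,\qquad G=F+H,
\]
and let $f:=F+u$. As in Theorem~\ref{thm:char}, $f$ is twice differentiable.

(i) On the support of $u$ we have $\|x\|\ge\frac34$ and $|u|,\|\nabla u\|\le\frac14$. Hence $\|\nabla f(x)\|\ge\frac23\|x\|$ and $0<f(x)\le\|x\|^2$ there. Elsewhere, $f=F$ and $\frac12\|\nabla f\|^2=f$. This proves (i).

(ii) Let $(g,h)$ be a decomposition of $f$. The function $g=f+h$ grows at least quadratically, so all subproblems have solutions. Let $p\in K$. Then $\nabla f(p)=p$, and $\partial H(p)$ is a ball of radius $R$. By Theorem~\ref{thm:freeze}(iii), there is a compact convex set $Z$ with
\[
\partial h(p)=Z+R\B,\qquad\partial g(p)=p+Z+R\B .
\]
Let $Y_p$ be the interior of $\partial g(p)$. If $y^k\in Y_p$, then $p$ is the unique solution of the $k$-th subproblem.

A maximizer of $\ip{\cdot}{d}$ over $\partial h(p)$, where $\|d\|=1$, has the form $z+Rd$ with $z\in Z$. It lies in $Y_p$ whenever $\|Rd-p\|<R$, that is, whenever
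\begin{equation}\label{eq:angle}
\ip{d}{p}>\frac1{2R}.
\end{equation}

\noindent$\rhd$ \emph{Entering the trap.}
The set $N_p:=\{x:\partial h(x)\subset Y_p\}$ is open by upper semicontinuity. The direction $d=p$ satisfies \eqref{eq:angle}, so \eqref{eq:face} shows that $(1+t)p\in N_p$ for small $t>0$. If $x^0\in N_p$, then $x^1=p$ for any choice of $y^0$.

\smallskip\noindent$\rhd$ \emph{Staying under} \textbf{(R1)}.
Choose $p\in K$ with $\ip{d}{p}\ge n^{-1/2}$. Then \eqref{eq:angle} holds, so $x^k=p$ implies $y^k\in Y_p$ and $x^{k+1}=p$.

\smallskip\noindent$\rhd$ \emph{Staying under} \textbf{(R2)}.
Take any $p\in K$, and let $y$ be the centroid of the convex body $C:=\partial h(p)$. The classical inclusion $y-C\subset n(C-y)$ for the centroid gives
\[
2R\B\subset C-C\subset(n+1)(C-y).
\]
Hence $y+2\B\subset C$. Thus $y-p$ is interior to $C$, which means that $y\in Y_p$.
\end{proof}

Some restriction on the selection rule is necessary, because a rule that uses $\nabla f$ avoids the trap.

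\begin{proposition}\label{prop:rule}
Let $f=g-h$ be of class $C^1$, with $g$ or $h$ strongly convex. If $y^k$ minimizes $\ip{\cdot}{\nabla f(x^k)}$ over $\partial h(x^k)$ and $\{x^k\}$ is bounded, then every cluster point of $\{x^k\}$ is stationary.
\end{proposition}
\begin{proof}
Since $y^{k-1}\in\partial g(x^k)$, we have $y^{k-1}-\nabla f(x^k)\in\partial h(x^k)$. The choice of $y^k$ gives
\[
\ip{y^k-y^{k-1}}{\nabla f(x^k)}\le-\|\nabla f(x^k)\|^2 .
\]
Suppose that $x^\star$ is a cluster point with $v:=\nabla f(x^\star)\ne0$. The sequence $\{y^k\}$ is bounded, so $\ip{y^k-y^{k-1}}{v}\le-\frac12\|v\|^2$ whenever $x^k$ lies in a small ball around $x^\star$. The sufficient descent property \cite[Lemma 3.2]{Niu22} gives $\|x^{k+1}-x^k\|\to0$. Hence the iterates stay in this ball for arbitrarily many consecutive steps, which contradicts the boundedness of $\{y^k\}$.
\end{proof}

\paragraph*{Discussion}
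\begin{itemize}
\item In Theorem~\ref{thm:trap}, every decomposition satisfies Assumptions A and B of \cite{Niu22}, and the objective satisfies the PL condition used in \cite[\S4.5.1]{Niu22}. Strong convexity can be added at will. The remaining structural hypothesis there, that a component has a locally Lipschitz gradient, cannot be met by any decomposition. Without it the limit need not be stationary.
\item Rule \textbf{(R1)} includes the choice of the lexicographically largest subgradient. This is an extreme point of $\partial h(x^k)$, and hence a limit of gradients of $h$ \cite[Theorem 25.6]{Roc70}. So $-y^k$ is a limiting subgradient of $-h$, as recommended in \cite[\S4.2.2]{Niu22} for smooth $g$. Theorem~\ref{thm:trap} shows that this safeguard does not ensure stationarity when only $f$ is differentiable.
\item The open set in Theorem~\ref{thm:trap} depends on the decomposition, and we claim no lower bound on its size. Our perturbations oscillate infinitely often, so the results of \S\ref{sec:bad} do not determine which sets occur for semialgebraic objectives.
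\end{itemize}

\appendix
\section{Useful Lemmas}

Throughout, $S=\gamma(e^\perp)$ is a DC hypersurface. Subsets of $S$ are called null or meager according to their preimages under the homeomorphism $\gamma$. The nonsmooth points of $S$ form a set that is both null and meager.

\begin{lemma}\label{lem:lines}
\leavevmode
\begin{enumerate}
\item[(i)] If $E\subset S$ is null and $w\ne0$, then almost every line parallel to $w$ is transversal to $S$ and misses $E$.
\item[(ii)] If $E\subset S$ is compact and nowhere dense in $S$, then the segments missing $E$ form an open dense set.
\item[(iii)] If $E\subset S$ is meager, then the segments that are transversal to $S$ and miss $E$ form a residual set.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\pi$ be the orthogonal projection onto $w^\perp$. The map $\pi\circ\gamma$ is locally Lipschitz between spaces of dimension $n-1$. At a smooth point, the derivative of $\gamma$ has image $\nu^\perp$. So the derivative of $\pi\circ\gamma$ is singular there exactly when $\ip{\nu}{w}=0$. By the area formula \cite{EG92}, $\pi\circ\gamma$ maps null sets, and the set where its derivative is singular, to null sets. This proves (i).

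(ii) By (i), it suffices to show that a transversal line has arbitrarily close translates that miss $E$. Let $w$ be its direction and $\pi$ the projection above. The line meets $E$ in finitely many points $\gamma(z_i)$. At $z_i$, the map $\pi\circ\gamma$ is strictly differentiable with invertible derivative, so it is injective on a closed ball $D_i$ centered at $z_i$.

The compact set $E_i:=\pi(E\cap\gamma(D_i))$ has empty interior. Otherwise, by continuity and injectivity, $\gamma^{-1}(E)$ would contain a nonempty relatively open subset of $D_i$. By compactness, $\pi(E)$ coincides with $\bigcup_iE_i$ near the projection of the line. A finite union of nowhere dense sets is nowhere dense, so the required translates exist.

(iii) Add the nonsmooth points to $E$. The result is covered by countably many compact nowhere dense subsets of $S$, so by (ii) a residual set of segments misses it. Next, consider the segments $[a,b]$ for which $\ip{\nu}{b-a}=0$ for some $p\in[a,b]\cap S$ and some $\nu\in\partial A(p)-\partial B(p)$. They form a closed set, which has empty interior by (i). Removing them proves (iii).
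\end{proof}

\begin{lemma}\label{lem:stable}
Let $\phi:\R^n\to\R$ be convex. The points of $S$ that are not regular for $\phi$ form a null set, and those that are not stable for $\phi$ form a meager set.
\end{lemma}
\begin{proof}
By Rademacher's theorem, for almost every $z$ the point $p=\gamma(z)$ is smooth and $\phi\circ\gamma$ is differentiable at $z$. Since $\phi$ is locally Lipschitz, $(\phi\circ\gamma)'(z;z')=\phi'(p;D\gamma(z)z')$. Hence $\phi'(p;\cdot)$ is linear on $\nu(p)^\perp$. The set $\partial\phi(p)$ has zero width in all these directions, so it is a segment parallel to $\nu(p)$. As $\ip{\nu(p)}{e}=1$, this is \eqref{eq:regular}.

For each $d$, the function $W_\phi(\cdot,d)$ is upper semicontinuous, so its restriction to $S$ is continuous outside a meager set. Let $\mathcal D$ be a countable dense subset of $\R^n$ containing $e$. Outside a meager set, a point $p\in S$ is smooth and is a continuity point of $W_\phi(\cdot,d)|_S$ for all $d\in\mathcal D$. Choose regular points $p_i\to p$. Then $\nu(p_i)\to\nu(p)$, by upper semicontinuity of $\partial A$ and $\partial B$. Passing to the limit gives \eqref{eq:regular} at $p$ for $d\in\mathcal D$, and hence for all $d$. Thus $p$ is stable.
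\end{proof}

\end{document}
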